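\documentclass{llncs}
\usepackage{amsmath,amssymb}
\def\Var{{\rm Var}}

\begin{document}
\title{Calibration with Changing Checking Rules by Exponential Smoothing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Trunov and V'yugin that randomly
rounded deterministic forecasts can be calibrated for every checking rule
depending on the forecast and on a rounded signal. Our forecast is an
exponential moving average of the outcomes that followed nearby signals.
Its calibration error is essentially a Riemann sum, and the corresponding
integrals telescope. The proof needs no quadratic potential, no root finding
and no induction on the precision of rounding.
\end{abstract}

\section{Introduction}

Forecasts of a sequence can be tested without any model of its source.
Dawid's test of calibration~\cite{Daw82} compares outcomes $S_i\in[0,1]$ with
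forecasts $p_i\in[0,1]$ on the steps selected by a checking rule, for example,
on the steps where $p_i$ lies in a given interval. The errors $S_i-p_i$ on
these steps should cancel in the long run.

Oakes~\cite{Oak85} observed that every deterministic algorithm fails this test
on some sequence. Foster and Vohra~\cite{FoV98} proved that a randomized
algorithm can pass it almost surely. Kakade and Foster~\cite{KaF04} showed
that very little randomness is needed: a suitable deterministic forecast may
be rounded at random to a fine grid.

Trunov and V'yugin~\cite[Theorem~1]{TrV11} extended this result to real
outcomes and to checking rules that also read a signal, such as the last price
of a stock. Their setting is the following protocol, where $k$ is fixed.

\smallskip
\noindent{\bf FOR} $i=1,2,\dots$\\
{\it Forecaster} receives a signal $\bar x_i\in[0,1]^k$ and computes
$p_i\in[0,1]$.\\
He privately rounds $(p_i,\bar x_i)$ to a random point
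$(\tilde p_i,\tilde x_i)$.\\
{\it Market} reveals the outcome $S_i\in[0,1]$.\\
{\bf ENDFOR}
\smallskip

The proof in~\cite{TrV11}, like its later version in~\cite{VyT12}, keeps a
vector of accumulated errors indexed by the grid. It controls the squared norm
of this vector by solving an equation for $p_i$ at each step, and then applies
the Cauchy--Schwarz inequality. Finally, an induction joins the algorithms for
different grids. The first part is an instance of defensive
forecasting~\cite{VTS05}. The streamlined treatments by Foster and
Hart~\cite{FoH21} and by Perdomo and Recht~\cite{PeR25} retain the potential
and the search for a root, a fixed point or a minimax strategy. For binary
outcomes without signals, Arunachaleswaran et al.~\cite{ACRS25} bound the
distance to calibration without a potential, by searching for a sign change
among the errors of an auxiliary forecaster.

The purpose of this note is to prove the same theorem with an explicit
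forecast, updated by the rule $p\leftarrow p+\eta(S-p)$. Under this rule the
error $S-p$ is $1/\eta$ times the increment of $p$. So for a Lipschitz
function $h$, the sum of $h(p)(S-p)$ is close to $1/\eta$ times the integral
of $h$ along the path of $p$. On a segment this integral is bounded, however
long the path is.

The ingredients have the following origins. Mannor, Shamma and
Arslan~\cite{MSA07} call such an average a tracking forecast and prove that it
is weakly calibrated for all binary sequences, without signals. This is the
closest earlier work, and our Lemma~\ref{lem} is a quantitative form of their
result. The proof of the lemma is the one-dimensional case of a telescoping
argument for online gradient descent; see Ahunbay~\cite{Ahu24}, Soleymani,
Farina and Jaillet~\cite{SFJ26}, and, for constant $h$, Angelopoulos, Jordan
and Tibshirani~\cite{AJT25}. The use of random rounding to smooth a checking
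rule is due to Kakade and Foster~\cite{KaF04}; see also Vovk~\cite{Vov07}.
Running one forecaster for each bin of side information is also a known
device~\cite{KuE17,FoH23}.

What we add is the observation that these ingredients give the whole theorem
if the bins are {\it much finer than the rounding grid}. The smoothed rule is
then almost independent of the signal inside a bin, and only the
one-dimensional problem remains. A change of grid merely opens new bins.

Section~\ref{sec-main} contains the complete proof. Section~\ref{sec-app},
which is not needed for the theorem, recovers the convergence exponent used
in~\cite{TrV11} for trading.

\section{Computing calibrated forecasts by smoothing}\label{sec-main}

A {\it randomization} of a number $y$ is a random variable $\tilde y$ with
mean $y$. We use the same one as~\cite{KaF04,TrV11}. Given an integer $m\ge1$
and $y\in[0,1]$, write $my=a+\theta$ with $a$ an integer and $0\le\theta<1$.
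The {\it $m$-rounding} $\tilde y$ of $y$ equals $(a+1)/m$ with probability
$\theta$ and $a/m$ otherwise. Thus $\tilde y\in[0,1]$,
\begin{equation}\label{round}
E\tilde y=y,\qquad |\tilde y-y|\le 1/m.
\end{equation}
A {\it checking rule} is the indicator function $I(p,\bar x)$ of an arbitrary
subset of $[0,1]^{k+1}$.

\begin{theorem}[Trunov and V'yugin]\label{thm}
For every $k$ there are a deterministic algorithm computing $p_i\in[0,1]$ from
$\bar x_1,S_1,\dots,\bar x_{i-1},S_{i-1},\bar x_i$ and a method of randomizing
$p_i$ and the coordinates $x_{i,1},\dots,x_{i,k}$ of $\bar x_i$, all
independently, with the following property. For all outcomes
$S_1,S_2,\dots\in[0,1]$, all signals $\bar x_1,\bar x_2,\dots\in[0,1]^k$ and
every checking rule $I$,
\begin{equation}\label{cal}
\lim_{n\to\infty}\frac1n\sum_{i=1}^n
I(\tilde p_i,\tilde x_i)(S_i-\tilde p_i)=0
\end{equation}
with probability $1$. Moreover, $\Var(\tilde p_n)\to0$ and
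$\Var(\tilde x_{n,j})\to0$ for each $j$.\footnote{The scaling $0\le S_i\le1$
is a standing assumption of~\cite{TrV11}.}
\end{theorem}
{\it Proof.} We first bound the error of a single moving average.

\begin{lemma}\label{lem}
Let $m\ge1$, let $q_1,y_1,\dots,y_T\in[0,1]$, and put
$q_{t+1}=q_t+(y_t-q_t)/m^2$. If $h:[0,1]\to[0,1]$ is $m$-Lipschitz, that is,
$|h(u)-h(v)|\le m|u-v|$, then
\[
\left|\sum_{t=1}^T h(q_t)(y_t-q_t)\right|\le m^2+\frac Tm.
\]
\end{lemma}
{\it Proof.} All $q_t$ lie in $[0,1]$ by convexity, and the sum equals
$m^2\sum_t h(q_t)(q_{t+1}-q_t)$. The term $h(q_t)(q_{t+1}-q_t)$ differs from
the oriented integral $\int_{q_t}^{q_{t+1}}h$ by at most
$m(q_{t+1}-q_t)^2\le m^{-3}$. These integrals add up to
$\int_{q_1}^{q_{T+1}}h\in[-1,1]$. \qed

\medskip\noindent{\it The algorithm.}
Let $m_i=\lceil i^{1/(2k+4)}\rceil$ and
$\bar c_i=\lfloor m_i^2\bar x_i\rfloor/m_i^2$, with the integer part taken in
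each coordinate. Call the pair $(m_i,\bar c_i)$ the {\it bin} of step $i$.
If no earlier step has this bin, put $p_i=1/2$. Otherwise let $s$ be the
latest such step and put
\begin{equation}\label{alg}
p_i=p_s+(S_s-p_s)/m_i^2.
\end{equation}
Obtain $(\tilde p_i,\tilde x_i)$ by independent $m_i$-roundings of the
coordinates of $(p_i,\bar x_i)$. By (\ref{round}), these are randomizations
with variances at most $m_i^{-2}\to0$.

\medskip\noindent{\it The calibration error.}
Let $g_m(p,\bar x)=E\,I(\tilde p,\tilde x)$, where the coordinates are
$m$-rounded independently. This is a finite sum, so $I$ need not be
measurable. In each variable, $g_m$ interpolates linearly between values in
$[0,1]$ at consecutive multiples of $1/m$. Hence it is $m$-Lipschitz in each
variable, and so
$|g_{m_i}(p_i,\bar x_i)-g_{m_i}(p_i,\bar c_i)|\le k/m_i$.
Since also $|\tilde p_i-p_i|\le1/m_i$, we have
\begin{equation}\label{split}
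I(\tilde p_i,\tilde x_i)(S_i-\tilde p_i)
=g_{m_i}(p_i,\bar c_i)(S_i-p_i)+V_i+r_i,
\end{equation}
where $|r_i|\le(k+1)/m_i$ and
\[
V_i=\bigl(I(\tilde p_i,\tilde x_i)-g_{m_i}(p_i,\bar x_i)\bigr)(S_i-p_i).
\]

Sum (\ref{split}) over $i\le n$, bin by bin. By (\ref{alg}), Lemma~\ref{lem}
applies to the steps of a bin $(m,\bar c)$ with $h=g_m(\cdot,\bar c)$.
It bounds the total of their first terms by $m^2\le m_n^2$, plus $1/m$ for
each step. At most $m_n(m_n^2+1)^k$ bins occur, so
\begin{equation}\label{bound}
\left|\sum_{i=1}^n I(\tilde p_i,\tilde x_i)(S_i-\tilde p_i)\right|
\le m_n^3(m_n^2+1)^k+\sum_{i=1}^n\frac{k+2}{m_i}
+\left|\sum_{i=1}^nV_i\right|.
\end{equation}
The first two terms on the right are $O(n^{(2k+3)/(2k+4)})=o(n)$.
The variables $V_i$ are independent, with $EV_i=0$ and $|V_i|\le1$, so the
third term is $o(n)$ almost surely by the strong law of large numbers.
This proves the theorem. \qed

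\medskip
The same algorithm satisfies two stronger forms of the statement.

\begin{remark}
{\it Market} may choose $\bar x_i$ and $S_i$ as functions of the roundings made
before step $i$. Indeed, (\ref{bound}) holds on every trajectory, and the
$V_i$ are then bounded martingale differences, for which the strong law still
holds (see Appendix).
\end{remark}

\begin{remark}
With probability $1$, (\ref{cal}) holds for all checking rules at once, and
uniformly in $I$. Indeed, $V_1,\dots,V_n$ depend on $I$ only through its values
at no more than $m_n(m_n+1)^{k+1}=O(\sqrt n)$ grid points. By (\ref{azuma}),
the probability that $|\sum_{i\le n}V_i|>n^{4/5}$ for some $I$ is at most
$2^{O(\sqrt n)}e^{-n^{3/5}/2}$. These numbers are summable, so the claim
follows from (\ref{bound}) and the Borel--Cantelli lemma.
\end{remark}

\section{Applications to trading}\label{sec-app}

\subsection{A convergence bound}

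Theorem~\ref{thm} asserts no rate, but the applications in~\cite{TrV11,VyT12}
use an error bound of order $n^{1-1/(k+3)+\nu}$ with arbitrarily small $\nu$.
Our proof gives this order after a change of parameters, at the price of
rounding the signals more coarsely than those papers do.

Fix $0<\nu\le1$. Let $m_i$ be the least power of two with
$m_i\ge i^{1/(k+3)}$, and let $l_i=\lceil m_i^\nu\rceil$. Keep the update
(\ref{alg}) and the $m_i$-rounding of $p_i$. Use $l_i$-rounding for the
signal, and put $\bar c_i=\lfloor m_il_i\bar x_i\rfloor/(m_il_i)$.
All variances still tend to zero.

The expected checking rule $g_{m_i}$ is now $m_i$-Lipschitz in $p$ and
$l_i$-Lipschitz in each coordinate of the signal. Therefore (\ref{split})
holds with the same bound on $r_i$. Each value $m\le m_n$ has at most
$(m_nl_n+1)^k$ bins, and the squares of the powers of two up to $m_n$ sum to
less than $2m_n^2$. So (\ref{bound}) holds with the first term on the right
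replaced by $2m_n^2(m_nl_n+1)^k$. By (\ref{azuma}), for every $I$, $n$ and
$0<\delta<1$, with probability at least $1-\delta$,
\begin{equation}\label{rate}
\left|\sum_{i=1}^n I(\tilde p_i,\tilde x_i)(S_i-\tilde p_i)\right|
\le C_k\,n^{1-\frac1{k+3}+\nu}+\sqrt{2n\ln(2/\delta)},
\end{equation}
where $C_k$ depends only on $k$.

\subsection{Trading for a rise}

We follow the calculation of~\cite[Section~3.1]{TrV11}. Let $S_0,S_1,\dots$ be
prices in $[0,1]$, let $k=1$ and $x_i=S_{i-1}$, and fix
$\epsilon,\gamma\in(0,1)$. A trader holds one share during step $i$ if
$\tilde p_i>\tilde x_i+\epsilon$, and none otherwise. Let $I_i$ be the
indicator of this event and $N_n=\sum_{i\le n}I_i$. His gain
${\cal K}_n=\sum_{i\le n}I_i(S_i-S_{i-1})$ equals
\[
\sum_{i=1}^nI_i(S_i-\tilde p_i)+\sum_{i=1}^nI_i(\tilde p_i-\tilde x_i)
+\sum_{i=1}^nI_i(\tilde x_i-x_i).
\]
By (\ref{rate}), the first sum is at least $-(C_1+1)n^{3/4+\nu}$ with
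probability at least $1-2e^{-\sqrt n/2}$. The second is at least
$\epsilon N_n$. The third is at least $-\sqrt n-\gamma\epsilon N_n/2$ once $n$
is so large that $1/l_i\le\gamma\epsilon/2$ for all $i>\sqrt n$. Together
these bounds give
${\cal K}_n\ge(1-\gamma/2)\epsilon N_n-(C_1+2)n^{3/4+\nu}$.
We obtain the following form of~\cite[Proposition~1]{TrV11}.

\begin{proposition}
For each $n\ge n_0(\epsilon,\gamma,\nu)$, with probability at least
$1-2e^{-\sqrt n/2}$,
\[
N_n\ge\frac{2(C_1+2)\,n^{3/4+\nu}}{\gamma\epsilon}
\quad\mbox{implies}\quad
\frac{{\cal K}_n}{N_n}\ge(1-\gamma)\epsilon.
\]
\end{proposition}

\section{Conclusion}

Calibration with changing checking rules follows from a Riemann sum estimate,
a count of bins and the strong law of large numbers. The algorithm stores one
number per bin and updates one of them at each step. It never computes its own
calibration error.

The argument uses that outcomes are scalar, as they are in~\cite{TrV11}: in
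higher dimension an integral along a path is in general not determined by the
endpoints. It also does not give the additional bound for reproducing kernel
Hilbert spaces in the later paper~\cite{VyT12}.

\appendix
\section{Appendix: large deviations for martingales}

Let $V_1,V_2,\dots$ be adapted to a filtration $({\cal F}_i)$, with
$E(V_i\mid{\cal F}_{i-1})=0$ and $|V_i|\le1$. Independent centered variables
bounded by $1$ are a special case. The Hoeffding--Azuma
inequality~\cite{Azu67} states that, for all $n$ and $t>0$,
\begin{equation}\label{azuma}
\Pr\left\{\left|\sum_{i=1}^nV_i\right|>t\right\}\le2e^{-t^2/(2n)}.
\end{equation}
For $t=n^{4/5}$ the right side is summable in $n$. The Borel--Cantelli lemma
then gives the strong law used above: $\sum_{i\le n}V_i=o(n)$ almost surely.

\begin{thebibliography}{99}

\bibitem{Ahu24}
Ahunbay, M.\c{S}.: First-order (coarse) correlated equilibria in non-concave
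games. arXiv:2403.18174 (2024)

\bibitem{AJT25}
Angelopoulos, A.N., Jordan, M.I., Tibshirani, R.J.: Gradient equilibrium in
online learning: theory and applications. arXiv:2501.08330 (2025)

\bibitem{ACRS25}
Arunachaleswaran, E.R., Collina, N., Roth, A., Shi, M.: An elementary
predictor obtaining $2\sqrt T+1$ distance to calibration. In: Proc. SODA
(2025). arXiv:2402.11410

\bibitem{Azu67}
Azuma, K.: Weighted sums of certain dependent random variables.
Tohoku Math. J. 19, 357--367 (1967)

\bibitem{Daw82}
Dawid, A.P.: The well-calibrated Bayesian.
J. Amer. Statist. Assoc. 77, 605--610 (1982)

\bibitem{FoH21}
Foster, D.P., Hart, S.: Forecast hedging and calibration.
J. Political Economy 129, 3447--3490 (2021). arXiv:2210.07169

\bibitem{FoH23}
Foster, D.P., Hart, S.: ``Calibeating'': beating forecasters at their own
game. Theoretical Economics 18, 1441--1474 (2023)

\bibitem{FoV98}
Foster, D.P., Vohra, R.: Asymptotic calibration.
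Biometrika 85, 379--390 (1998)

\bibitem{KaF04}
Kakade, S.M., Foster, D.P.: Deterministic calibration and Nash equilibrium.
In: Proc. COLT, LNCS 3120, 33--48 (2004)

\bibitem{KuE17}
Kuleshov, V., Ermon, S.: Estimating uncertainty online against an adversary.
In: Proc. AAAI (2017)

\bibitem{MSA07}
Mannor, S., Shamma, J.S., Arslan, G.: Online calibrated forecasts: memory
efficiency versus universality for learning in games.
Machine Learning 67, 77--115 (2007)

\bibitem{Oak85}
Oakes, D.: Self-calibrating priors do not exist.
J. Amer. Statist. Assoc. 80, 339 (1985)

\bibitem{PeR25}
Perdomo, J.C., Recht, B.: In defense of defensive forecasting.
arXiv:2506.11848 (2025)

\bibitem{SFJ26}
Soleymani, A., Farina, G., Jaillet, P.: Exact-form regret for gradient
descent, mirror descent and follow-the-regularized-leader.
arXiv:2609.09466 (2026)

\bibitem{TrV11}
Trunov, V., V'yugin, V.: Calibration with changing checking rules and its
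application to short-term trading. arXiv:1105.4272 (2011)

\bibitem{Vov07}
Vovk, V.: Continuous and randomized defensive forecasting: unified view.
arXiv:0708.2353 (2007)

\bibitem{VTS05}
Vovk, V., Takemura, A., Shafer, G.: Defensive forecasting.
arXiv:cs/0505083 (2005)

\bibitem{VyT12}
V'yugin, V., Trunov, V.: Universal algorithm for online trading based on the
method of calibration. arXiv:1205.3767 (2012)

\end{thebibliography}
\end{document}
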